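# Logarithmic Regret for Millimeter Wave Beam Training Without the Ideal Reward Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position-aided beam training measures $B$ of $K$ beam pairs and succeeds when the strongest pair is among them. The known logarithmic regret bounds for learning this subset assume a signal that tells whether a trained pair is the strongest in the whole codebook. A receiver does not have this signal. We prove logarithmic regret from the measured strengths alone, for correlated and nonparametric channels, and find the exact training budget required. For channels with $M$ hidden states and $s$ arbitrarily correlated dominant pairs, it is $2M(s+1)-1$. For $s$-sparse channels, it is $s$. Below these budgets, every algorithm has linear regret on some channel. For sparse channels with $s\ge2$ and a small optimality gap $\Delta$, the optimal worst-case coefficient of $\log n$ is $(K/B)^{s-1}/\Delta^2$, up to factors depending only on $s$. The ideal reward model is the case $s=1$. Risk-aware rejection changes only the additive constant in our bounds.

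## I. Introduction

A base station that knows the position of a user can shorten millimeter wave beam alignment by training a short list of beam pairs. Va, Shimizu, Bansal and Heath [1] learn this list online with a greedy upper confidence bound rule that randomly rejects risky pairs. Let $p_i$ be the probability that pair $i$ is the strongest, and let $S^\star$ contain the $B$ most probable pairs. Their main result [1, Theorem 2] bounds the regret after $n$ steps by

$$
\frac{8\log n}{\delta^2}\sum_{j\notin S^\star}\sum_{i\in S^\star}\left(\frac1{p_i-p_j}+\frac{(1-\zeta_j)\tilde\Delta_{j,i}}{\zeta_j(p_i-p_j)^2}\right)+O(1). \tag{1}
$$

Here $\delta=(\sqrt5-1)/2$, $\zeta_j$ is an acceptance probability, and $\tilde\Delta_{j,i}$ is the gap of a replacement pair.

This guarantee rests on two idealizations. First, the learner receives the *ideal reward*, which says whether a trained pair beats all $K$ pairs, including those that were not measured. Whether $p_i$ can be learned from the available measurements, and under what assumptions, is left open in [1]. Second, the rejection probabilities are constant, although the implemented ones depend on the data.

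We remove both idealizations and make the following contributions.

- We define the *order* $d$ of a class of channel laws. Whenever $B\ge d$, we obtain regret at most $35(17K/B)^{2d}\Delta^{-2}\log n+O(1)$ from measured strengths. The fading laws are unknown, and the hidden states need not be separated.
- For $s$-sparse channels, we give a simple algorithm whose coefficient has the optimal dependence on $K/B$ and on a small gap $\Delta$ for $s\ge2$. At $s=1$ it covers the setting of [1] and divides the coefficient in (1) by at least $1.6B$.
- We show that the condition $B\ge d$ is necessary in both of our channel families. We also show that the factor $K^{2d}\Delta^{-2}$ cannot be improved for general classes of odd order $d$.
- We allow data-dependent rejection, at no cost in the coefficient of $\log n$.

The ideal reward problem is well studied. It is a multiple-play bandit, for which the optimal coefficient with independent arms was found in [2] and is attained by Thompson sampling [3]. The same feedback occurs in caching [4]. It is also a finite partial monitoring game, for which [5] gives the optimal coefficient under regularity conditions. We do not improve these sharp constants at $s=1$. Our advance over this work is that the reward need not be observed.

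Other subset selection results do not cover our problem. In semi-bandits with sparse outcomes [6], [7] or with the maximum as the reward [8], [9], the reward is a function of the played arms. Here it also depends on the unplayed arms. The relative-feedback bounds of [10] assume the multinomial logit model, which corresponds to independent Rayleigh fading. General theories [5], [11] express the optimal coefficient as the value of an optimization problem. They do not determine which budgets make it finite or how large it is.

Our estimators draw on work in statistics. The threshold $2M-1$ is classical for identifying mixtures with identically distributed coordinates [12], [13]. Mixtures of $M$ binary product laws are determined by moments of degree $O(M)$ [14]. Polynomial interpolation and moment matching are standard tools for such results [15]. Lemma 1 below is a Lipschitz version for arbitrary coordinate laws with sparse correlated exceptions. The weights in Lemma 2 are those of Goodman's estimator of the number of classes in a population [16].

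Section II gives the model. Section III presents the algorithm and its regret bounds, and Section IV concludes. The proofs are in the appendices.

## II. System and channel model

### A. System model

Fix a location bin, $K$ beam pairs and a budget $1\le B<K$. The strength vectors $\gamma(t)\in[0,\infty)^K$ are independent over time, with an unknown law $P$. At step $t$, the learner chooses a set $S_t$ of at most $B$ pairs and observes only $\gamma_i(t)$ for $i\in S_t$.

A pair *beats* another if it is stronger, with ties broken by index. It is *optimal* if its strength is positive and it beats all other pairs. Let $p_i=p_i(P)$ be the probability that pair $i$ is optimal, and let $p_{(1)}\ge\dots\ge p_{(K)}$ be the sorted values. As in [1], the gap $\Delta=p_{(B)}-p_{(B+1)}$ is assumed positive. Put

$$
\Delta_i=p_i-p_{(B+1)}\quad(i\in S^\star),\qquad \Delta_i=p_{(B)}-p_i\quad(i\notin S^\star).
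$$

### B. Channel model

Some structure on $P$ is unavoidable, as Theorem 3 will show. We consider two families.

*Sparse channels.* The class $\mathcal Z(s)$ consists of all laws under which at most $s$ strengths are nonzero. Their locations and values may be arbitrarily correlated. This models a few paths above a detection level, with weaker measurements recorded as zero.

For any channel, the vector of ideal rewards has a law in $\mathcal Z(1)$ with the same probabilities $p_i$. The setting of [1] is therefore the case $s=1$.

*Hidden-state channels.* A law in $\mathcal M(M,s)$ is generated in three steps.

1. Draw an unobserved state $h\in\{1,\dots,M\}$, such as a blockage pattern.
2. Draw at most $s$ dominant pairs and their strengths from an arbitrary joint law that depends on $h$.
3. Give every other pair $i$ an independent strength with law $\nu_i^h$.

All these laws are arbitrary and unknown. The class $\mathcal M(1,0)$ is the class of independent strengths.

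The following property is common to both families.

**Definition.** A class $\mathcal C$ has *order* $d\ge1$ if the following holds for all $P,P'\in\mathcal C$. There are product laws $\nu^1,\dots,\nu^R$ and integers $s_r\ge0$, with $\sum_r(s_r+1)\le d+1$, such that $P-P'$ is a signed mixture of product laws. The mixing measure has finite total variation, and each law in the mixture differs from some $\nu^r$ in at most $s_r$ factors.

The class $\mathcal Z(s)$ has order $s$, with $\nu^1$ the point mass at zero. The class $\mathcal M(M,s)$ has order $2M(s+1)-1$. To see this, take the $2M$ background laws of $P$ and $P'$ and condition on steps 1 and 2.

## III. Online beam pair selection

### A. Problem statement

The loss of a set is $\operatorname{loss}(S)=\sum_{i\in S^\star}p_i-\sum_{i\in S}p_i\le1$. The regret is

$$
R_n=\mathbb E\sum_{t\le n}\operatorname{loss}(S_t).
$$

The *incumbent* is the set of $B$ pairs with the largest current estimates of $p_i$. The learner collects data by training proposed sets, which we call *probes*. As in [1], a proposed pair may be rejected, and the fallback is chosen from the estimates. If any nonincumbent pair in a proposal is rejected, we train the incumbent.

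Rejections are decided before the current channel is drawn. We assume that, for some $\zeta>0$, every attempt at the $k$-th probe satisfies

$$
\mathbb P[\text{the proposal is accepted}\mid\text{the past and the proposal}]\ge\zeta k^{-B}. \tag{2}
$$

The constant probabilities in (1) satisfy (2) with $\zeta=\min_j\zeta_j^B$.

So does the Beta-posterior rule of [1, Algorithm 2], with its counters updated on probes and its damping factor capped at one. A pair then has a trial count $T\le k$ and a risk count $Z\le T-1$. It passes independently with probability at least $(1+T-Z)/(T+2)\ge1/(2k)$, so we can take $\zeta=2^{-B}$.

### B. Estimating the probability of being optimal

The practical reward of [1] credits the strongest trained pair. If $S^\star$ is trained in all but a vanishing fraction of steps, the resulting frequencies over $S^\star$ sum to one in the limit. They cannot converge to the $p_i$ when $\sum_{i\in S^\star}p_i<1$.

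We give two consistent designs. After $k$ probes, each supplies estimates $\hat p_i(k)$ and confidence radii $c_i(k,x)$ for $x\ge0$. Without data, the estimate is zero and the radius is infinite.

*Block design, for a class $\mathcal C$ of order $d\le B$.* Divide the pairs into $m=\lceil K/\lfloor B/d\rfloor\rceil$ blocks of size at most $\lfloor B/d\rfloor$. Then $d<m\le3dK/B$, so

$$
L:=(17K/B)^d\ge(2em/d)^d.
$$

A probe trains $d$ uniformly chosen blocks and fills any spare slots from the incumbent.

For a set $U$ of blocks with $1\le|U|\le d$, define the following.

- $P_U$ is the marginal of $P$ on $U$.
- $\rho_U$ is the probability that the $d$ chosen blocks include $U$.
- $w_U$ is the number of sets of at most $d$ blocks that include $U$.
- $\mathcal E_{i,U}$ is the family of events on $U$ obtained from "$i$ is optimal" by fixing the strengths outside $U$.

Set

$$
D_i(P,P')=\sum_{1\le|U|\le d}w_U\sup_{E\in\mathcal E_{i,U}}|P_U(E)-P'_U(E)|.
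$$

**Lemma 1.** *If $P$ and $P'$ belong to a class of order $d$, then $|p_i(P)-p_i(P')|\le D_i(P,P')$.*

The left side involves all $K$ pairs, while every term on the right can be measured within the budget.

Let $\hat P_U(E)$ be the number of probes whose chosen blocks included $U$ and in which $E$ occurred, divided by $k\rho_U$. Following the minimum distance method [17], select a law $\tilde P\in\mathcal C$ that minimizes $D_i(\hat P,\tilde P)$ to within $k^{-1/2}$. As usual, the selection is taken to be measurable. Set

$$
\hat p_i(k)=p_i(\tilde P),\qquad c_i(k,x)=\frac{9L^2+L\sqrt{8x}}{\sqrt k}. \tag{3}
$$

*Rank design, for $\mathcal Z(s)$ with $s\le B$.* A probe consists of a target $i$ and $B-1$ other pairs. These are chosen uniformly if $s\ge2$. If $s=1$, they are the other pairs with the largest estimates. Let $Y$ be the number of trained pairs that beat $i$. The target receives the reward

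$$
X=\begin{cases}G(Y),&\gamma_i>0,\\0,&\gamma_i=0,\end{cases}
\qquad G(y)=(-1)^y\frac{\binom{K-B+y-1}{y}}{\binom{B-1}{y}}.
$$

First place still earns one, but the lower places now earn signed corrections. Put

$$
r_y=\frac{\binom{K-1}{y}}{\binom{B-1}{y}},\qquad V=\sum_{y=0}^{s-1}\binom{s-1}{y}r_y,\qquad q_i=\mathbb P[\gamma_i>0].
$$

**Lemma 2.** *If $P\in\mathcal Z(s)$ and $s\le B$, then $\mathbb EX=p_i$ and $\mathbb EX^2\le Vq_i$. The reward lies in a fixed interval of length $V$ that contains zero, and $V\le(2sK/B)^{s-1}$.*

Let $N_i$ count the probes with target $i$. Let $\hat p_i$ and $\hat v_i$ be the empirical mean and variance of their rewards, and set

$$
c_i(k,x)=\sqrt{2\hat v_ix/N_i}+3Vx/N_i. \tag{4}
$$

### C. Risk-aware selection algorithm

Let $\hat g_i$ be the distance from $\hat p_i$ to the midpoint of the $B$-th and $(B+1)$-th largest estimates. Define the evidence for pair $i$ and the required level by

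$$
\Lambda_i(k)=\sup\{x\ge0:c_i(k,x)\le\hat g_i\},
$$

$$
\beta(t,k)=\log\big(t\log^2(et)\big)+3\log\big(K(k+1)\big),
$$

where the supremum of the empty set is zero.

**Algorithm 1.** Start with $k=0$. At step $t$:

1. If $\min_i\Lambda_i(k)\ge\beta(t,k)$, train the incumbent and end the step.
2. If no proposal is pending, draw probe $k+1$ from the design. In the rank design, its target minimizes $\Lambda_i(k)$, unless $k+1$ is a perfect square. In that case, the target is the next pair in a fixed cycle through all pairs.
3. If the proposal is rejected, train the incumbent and keep the proposal pending. Otherwise, train it, update the estimates and increase $k$ by one.

Sampling the pair with the least evidence follows [18], and the square-root forced sampling follows [19].

### D. Regret analysis

Throughout, $A$ denotes a constant that depends only on $K$, $\Delta$ and $\zeta$. The upper bounds assume (2) and hold for every $n\ge1$.

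**Theorem 1.** *Let $\mathcal C$ have order $d\le B$. For every $P\in\mathcal C$ with gap $\Delta>0$, Algorithm 1 with the block design satisfies*

$$
R_n\le\frac{35}{\Delta^2}\left(\frac{17K}{B}\right)^{2d}\log n+A.
$$

*The same bound holds if $P$ is only within total variation distance $\Delta/(600L)$ of a law in $\mathcal C$.*

Theorem 1 gives logarithmic regret on $\mathcal M(M,s)$ whenever $B\ge2M(s+1)-1$. The union of all these classes has order $B$. Hence a single algorithm, knowing only $K$ and $B$, has logarithmic regret on all of them.

**Theorem 2.** *Let $P\in\mathcal Z(s)$ have gap $\Delta>0$, and use the rank design. If $2\le s\le B$, then*

$$
R_n\le13V\sum_{i=1}^K\frac{q_i+\Delta_i}{\Delta_i^2}\log n+A
\le13\left(\frac{2sK}{B}\right)^{s-1}\left(\frac{s}{\Delta^2}+\frac K\Delta\right)\log n+A.
$$

*If $s=1$, and in particular for any channel when the ideal reward is available, then*

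$$
R_n\le13\,p_{(B)}\sum_{j\notin S^\star}\frac{\log n}{\Delta_j}+A.
$$

Since $p_{(B)}\le1/B$ and $8/\delta^2>20.9$, the last coefficient is smaller than that in (1) by a factor of at least $1.6B$. It also has no rejection term. We have not optimized $A$, so this comparison concerns the leading coefficient.

The remaining results show what cannot be improved. They apply to every learner, even without rejection. In both, the class is either $\mathcal Z(s)$ with $d=s\ge2$, or $\mathcal M(M,s)$ with $d=2M(s+1)-1$. We assume $K\ge10B+d$.

**Theorem 3.** *If $B<d$, the class contains two laws $P,P'$ with the same gap $\Delta>0$ such that every learner has*

$$
R_n(P)+R_n(P')\ge n\Delta/4\qquad\text{for all }n.
$$

Logarithmic regret throughout either class is therefore possible exactly when $B\ge d$.

**Theorem 4.** *Let $B\ge d$. For every sufficiently small $\Delta$, there are laws $P,P'$ with gap $\Delta$ that have the following property. Any learner whose regret under both is $o(n^\alpha)$ for all $\alpha>0$ satisfies $\liminf_n R_n(P)/\log n\ge\Gamma$. One can take:*

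*(a) $P,P'\in\mathcal Z(s)$ and $\Gamma=c_s(K/B)^{s-1}/\Delta^2$;*

*(b) $P,P'\in\mathcal M(M,s)$ and $\Gamma=c_BK^d/\Delta^2$;*

*(c) if $K\ge60B$, laws $P,P'\in\mathcal M(M+1,s)$ that form a class of order $d$, and $\Gamma=c_BK^{2d}/\Delta^2$.*

*The positive constants $c_s$ and $c_B$ depend only on their subscripts.*

Part (a) matches Theorem 2 for small gaps, up to a factor depending only on $s$. Part (c) matches the dependence on $K$ and $\Delta$ in Theorem 1. Part (b) applies even to independent strengths. Thus no algorithm can retain the $1/\Delta$ dependence of [1, Theorem 1] once the ideal reward is withdrawn.

## IV. Conclusions

Measured strengths suffice for logarithmic regret once the training budget reaches the order of the channel class. For sparse and hidden-state channels, this budget is also necessary. Data-dependent rejection does not affect the leading coefficient.

Two questions remain. The rank design is computationally simple, but we do not give an efficient implementation of the block design's minimum distance fit. Also, for the particular class $\mathcal M(M,s)$, our results place the optimal exponent of $K$ between $\max\{d,\,2d-4(s+1)\}$ and $2d$ without determining it.

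## Appendix A: Proof of Lemma 1

List the product laws in the definition of order as $\nu^{(0)},\dots,\nu^{(d)}$, with $\nu^r$ repeated $s_r+1$ times. Pad the list arbitrarily if necessary.

Let $\lambda=\bigotimes_{b=1}^m\lambda_b$ be a law in the signed mixture, viewed as a product over blocks. It differs from some $\nu^r$ on at most $s_r$ blocks.

Expand $\lambda$ one block at a time, from left to right. In a term that already contains $j$ difference factors, split the next factor as

$$
\lambda_b=\nu_b^{(j)}+\big(\lambda_b-\nu_b^{(j)}\big).
$$

Stop expanding a term when it has $d+1$ difference factors. Such a term contains $\lambda_b-\nu_b^r$ at $s_r+1$ distinct blocks. At least one of these factors is zero, so the term vanishes.

What remains is one term for each set $T$ of at most $d$ blocks, with its difference factors on $T$. Multiplying out the differences gives

$$
\lambda=\sum_{|T|\le d}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\lambda_U\otimes\omega_{T,U}.
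$$

Here $\omega_{T,U}$ is a probability law on the blocks outside $U$. It is built from the listed laws and does not depend on $\lambda$. We may therefore integrate over the signed mixture. With $\mu=P-P'$, this gives

$$
\mu=\sum_{|T|\le d}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\mu_U\otimes\omega_{T,U}. \tag{5}
$$

The terms with $U=\emptyset$ vanish because $\mu$ has total mass zero. Evaluate (5) on the event that $i$ is optimal. By Fubini's theorem, each remaining term has absolute value at most $\sup_{E\in\mathcal E_{i,U}}|\mu_U(E)|$. Each $U$ occurs $w_U$ times, which proves the lemma. ∎

## Appendix B: Proof of Lemma 2

If $s=1$, then $X=\mathbf 1\{\gamma_i>0\}$, $q_i=p_i$ and $V=1$, so all claims hold.

Let $s\ge2$. The Chu–Vandermonde identity gives

$$
G(y)=\sum_{j=0}^y(-1)^jr_j\binom yj,\qquad 0\le y\le B-1.
$$

Condition on a strength vector with $\gamma_i>0$. The number $z$ of pairs that beat $i$ is at most $s-1\le B-1$. Any given $j$ of these pairs are all trained with probability $1/r_j$. Thus $\mathbb E\binom Yj=\binom zj/r_j$, and

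$$
\mathbb EG(Y)=\sum_{j=0}^z(-1)^j\binom zj=\mathbf 1\{z=0\}.
$$

The definition of $G$ shows that $|G(y)|\le r_y$. Also, $\mathbb P[Y=y]\le\mathbb E\binom Yy$. Hence

$$
\mathbb EG(Y)^2\le\sum_{y=0}^z\binom zyr_y\le V.
$$

Averaging over the channel proves both moment claims.

The values $0,G(0),\dots,G(s-1)$ span an interval of length at most $\sum_{y<s}|G(y)|\le V$. Finally, for $y<s$,

$$
r_y\le\left(\frac K{B-s+1}\right)^y\le\left(\frac{sK}B\right)^y.
$$

Therefore $V\le(1+sK/B)^{s-1}\le(2sK/B)^{s-1}$. ∎

## Appendix C: Proof of Theorems 1 and 2

Each proposal depends only on earlier probes and fresh randomness. Whether a step is a probe is decided before its channel is drawn. We may therefore generate an infinite sequence of probes in advance, with the test and the rejections determining only when its entries are used. All statements indexed by $k$ refer to this sequence. The value of $A$ may change from line to line.

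**Step 1: validity of the radii.** We show that both designs satisfy, for $k\ge1$ and $x>0$,

$$
\mathbb P\big[|\hat p_i(k)-p_i|>c_i(k,x)+\Delta/200\big]\le3ke^{-x}. \tag{6}
$$

In the rank design, the successive rewards of a given target are independent and identically distributed. We use the empirical Bernstein inequality [20, Theorem 1]. For $N$ such variables in an interval of length $V$, it bounds the error of the sample mean by $\sqrt{2\hat vx/N}+3Vx/N$ with probability at least $1-3e^{-x}$. Lemma 2 and a union bound over $N\le k$ give (6).

In the block design, put $F=D_i(\hat P,P)$. For $|U|=u$, we have $\rho_U=\binom du/\binom mu$, so

$$
\frac{w_U}{\rho_U}=\sum_{j=u}^d\binom mj\frac{\binom ju}{\binom du}\le\sum_{j=0}^d\binom mj\le\left(\frac{em}d\right)^d\le2^{-d}L. \tag{7}
$$

Also, $\sum_Uw_U\le2^d\sum_{j\le d}\binom mj\le L$. In particular, there are at most $L$ sets $U$.

Each family $\mathcal E_{i,U}$ is totally ordered by inclusion. If $i$ lies in a block of $U$, the outside strengths only impose a lower threshold on $\gamma_i$. Otherwise, the event is either empty or says that a fixed value of $\gamma_i$ beats every pair in $U$.

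Symmetrization therefore reduces the empirical process on this family to the partial sums of at most $k$ independent signs. Doob's inequality bounds their expected maximum absolute value by $2\sqrt k$. Consequently,

$$
\mathbb E\sup_{E\in\mathcal E_{i,U}}|\hat P_U(E)-P_U(E)|\le\frac4{\rho_U\sqrt k},
\qquad\text{and so}\qquad \mathbb EF\le\frac{4L^2}{\sqrt k}.
$$

Replacing one probe affects at most $2^{d+1}$ sets $U$. By (7), it changes $F$ by at most $2L/k$. McDiarmid's inequality gives

$$
F\le\frac{4L^2+L\sqrt{2x}}{\sqrt k}
$$

with probability at least $1-e^{-x}$.

Let $P^\circ\in\mathcal C$ be at total variation distance $\eta\le\Delta/(600L)$ from $P$. Then $D_i(\hat P,P^\circ)\le F+L\eta$. Apply Lemma 1 to $\tilde P$ and $P^\circ$. The triangle inequality and the choice of $\tilde P$ yield

$$
|\hat p_i-p_i|\le2F+2L\eta+k^{-1/2}+\eta.
$$

Since $3L\eta\le\Delta/200$, this proves (6).

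**Step 2: eventual accuracy.** Let $\tau$ be the least positive integer such that, for all $k\ge\tau$ and all $i$,

$$
|\hat p_i(k)-p_i|\le\Delta/100.
$$

In the rank design, also require $N_i\ge1$ and $\hat v_i\le V(q_i+\Delta/100)$.

In the block design, apply (6) with $x$ a small multiple of $k$. The probability of failure at index $k$ is then at most $Ake^{-k/A}$.

In the rank design, forced sampling gives $N_i\ge\lfloor\sqrt k/K\rfloor$. Apply Hoeffding's inequality to the rewards and their squares, with a union bound over $i$ and $N_i$. The failure probability is at most $Ake^{-\sqrt k/A}$.

In both cases, $\mathbb E\tau^{B+1}\le A$.

For $k\ge\tau$, the incumbent is $S^\star$. Each $p_i$ is at distance at least $\Delta_i/2$ from the midpoint of $p_{(B)}$ and $p_{(B+1)}$. Hence

$$
\hat g_i\ge\Delta_i/2-\Delta/50\ge0.48\Delta_i. \tag{8}
$$

**Step 3: steps that are not probes.** Fix $t$, and sum (6) over $i$ and $k$ with $x=\beta(t,k)$. With probability at least $1-1/(t\log^2(et))$, none of these deviations occurs.

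Suppose that none occurs and that the test passes at step $t$. Then $p_i\ge p_j-\Delta/100$ for every incumbent pair $i$ and nonincumbent pair $j$, so the incumbent is $S^\star$. Passed tests therefore contribute at most

$$
\sum_{t\ge1}\frac1{t\log^2(et)}\le2
$$

to the regret.

By (2), the conditional expected number of attempts at probe $k+1$ is at most $(k+1)^B/\zeta$. The incumbent is fixed during these attempts and is determined by the first $k$ probes. It can be wrong only if $k<\tau$. Rejections thus contribute at most

$$
\zeta^{-1}\sum_{k\ge0}(k+1)^B\,\mathbb P[\tau>k]\le\zeta^{-1}\mathbb E\tau^{B+1}\le A.
$$

**Step 4: probes in the block design.** Suppose probe $k+1$ is made by time $n$, with $k\ge\tau$. The test has failed, so (3) and (8) give

$$
0.48\Delta\sqrt k<9L^2+L\sqrt{8\beta(n,k)}.
$$

We have $8/0.48^2<35$, and $\beta(n,k)-\log n$ grows only logarithmically in $k$ and in $\log n$. It follows that $k\le35L^2\Delta^{-2}\log n+A$. Every probe has loss at most one, and $\mathbb E\tau\le A$. Together with Step 3, this proves Theorem 1.

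**Step 5: probes in the rank design.** Let $\sigma$ be the number of probes by time $n$, and put $\bar\beta=\beta(n,\sigma)$. Consider an unforced probe with index $k+1>\tau$ and target $i$. Its target has the least evidence, so $c_i(k,\bar\beta)>0.48\Delta_i$.

The inequality $\sqrt{a/N}+b/N\le g$ holds whenever $N\ge a/g^2+2b/g$. Applying this to (4), with the bound on $\hat v_i$, gives

$$
N_i<n_i\bar\beta,\qquad n_i:=12.6\,V\,\frac{q_i+\Delta_i}{\Delta_i^2}.
$$

There are thus at most $n_i\bar\beta+1$ such probes with target $i$, and

$$
\sigma\le\tau+\sqrt\sigma+K+\bar\beta\sum_in_i.
$$

This implies $\sigma\le A(\tau+\log(en))$. By Jensen's inequality, both $\mathbb E\sqrt\sigma$ and $\mathbb E\bar\beta-\log n$ are at most $A\sqrt{\log(en)}$.

For $s\ge2$, charge one for every probe. With Step 3, we obtain

$$
R_n\le\sum_in_i\log n+A\sqrt{\log(en)}.
$$

Increasing $12.6$ to $13$ absorbs the last term, up to an additive constant. The second bound in Theorem 2 follows from $\sum_iq_i\le s$ and Lemma 2.

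For $s=1$, consider the probes after index $\tau$. A target in $S^\star$ causes no loss. A target $j\notin S^\star$ replaces the incumbent pair with the lowest estimate, whose true probability is at most $p_{(B)}+\Delta/50$. Its loss is therefore at most $1.02\Delta_j$. Now $V=1$, $q_j+\Delta_j=p_{(B)}$ and $1.02\cdot12.6<13$, so the same absorption finishes the proof. ∎

## Appendix D: Proof of Theorems 3 and 4

**A two-point bound.** Suppose $P$ and $P'$ have gap $\Delta$ and different optimal sets. Suppose also that, for every set $S$ of at most $B$ pairs,

$$
\mathrm{KL}(P_S\|P'_S)\le\operatorname{loss}_P(S)/\Gamma. \tag{9}
$$

By the chain rule, the divergence between the two laws of the history is at most $R_n(P)/\Gamma$. The Bretagnolle–Huber inequality [21, Theorem 14.2] states that $Q(E)+Q'(E^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$. Apply it to the event that the optimal set of $P$ is trained at most $n/2$ times. This gives

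$$
R_n(P)+R_n(P')\ge\frac{n\Delta}4e^{-R_n(P)/\Gamma}. \tag{10}
$$

If all marginals on $B$ pairs agree, we may take $\Gamma=\infty$, which gives Theorem 3. For finite $\Gamma$, taking logarithms in (10) gives the conclusion of Theorem 4. It remains to construct the laws.

Both constructions use $B-1$ *good* pairs, two *boundary* pairs $\mathsf u$ and $\mathsf v$, and $N=K-B-1$ *rivals*. Note that $N\ge\max\{9B,d,K/2\}$.

A pair that is off has strength zero. When on, a good pair has strength 3, $\mathsf u$ has strength 2, and $\mathsf v$ has strength 1. Rivals that are on have independent uniform strengths in $(1,2)$. These values carry no information beyond the on/off pattern.

**Sparse channels.** On $\{0,\dots,s-1\}$, define

$$
\pi_0=\frac1{2B},\qquad \pi_z=\frac{1-\pi_0}{s-1}\quad(z\ge1),\qquad \psi_z=(-1)^z\binom{s-1}z.
$$

For small $\epsilon>0$, both $\pi+\epsilon\psi$ and $\pi-\epsilon\psi$ are probability vectors. Draw one of three equally likely modes, using the upper signs for $P$ and the lower signs for $P'$.

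1. At most one pair is on. It is each good pair with probability $1/B$, and $\mathsf u$ with probability $1/(2B)$.
2. The pair $\mathsf v$ and a uniform set of $Z\sim\pi\pm\epsilon\psi$ rivals are on.
3. A uniform set of $Z\sim\pi\mp\epsilon\psi$ rivals is on.

Both laws are $s$-sparse. Each good pair is optimal with probability $1/(3B)$, while

$$
p_{\mathsf u}=\frac1{6B},\qquad p_{\mathsf v}=\frac1{6B}\pm\frac\epsilon3.
$$

By symmetry, each rival is optimal with probability at most $2/(3N)\le1/(12B)$. Thus the optimal sets differ and $\Delta=\epsilon/3$. A set containing $b$ rivals has loss at least $b/(12B)$.

If $\mathsf v\notin S$, the perturbations in modes 2 and 3 cancel, so $P_S=P'_S$.

Suppose $\mathsf v\in S$, so that $b\le B-1$. Reveal the mode to the learner, which can only increase the divergence. In modes 2 and 3, the number $Y$ of trained rivals that are on is a sufficient statistic. It satisfies

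$$
\mathbb E\binom Yj=\theta_j\,\mathbb E\binom Zj,\qquad \theta_j=\binom bj\Big/\binom Nj.
$$

The vector $\psi$ annihilates polynomials of degree less than $s-1$. Comparing binomial moments shows that the two laws of $Y$ differ by $\pm2\epsilon\theta_{s-1}\psi$. This is zero if $b<s-1$, which always holds when $B<s$. Theorem 3 follows for $\mathcal Z(s)$.

If $b\ge s-1$, then for small $\epsilon$ each value of $Y$ has probability at least $\theta_{s-1}/(4s)$ under either law. For $y\ge1$, this follows from $\mathbb P[Y=y]\ge\mathbb P[Z=y]\theta_y$. For $y=0$, use $\mathbb P[Y=0]\ge\mathbb P[Z=1](1-b/N)$. Bounding KL by the chi-square divergence gives

$$
\mathrm{KL}(P_S\|P'_S)\le C_s\epsilon^2\theta_{s-1}\le C_s\epsilon^2\,\frac bB\left(\frac BN\right)^{s-1}.
$$

This proves (9) with the value of $\Gamma$ in Theorem 4(a).

**Hidden-state channels: the rivals.** We first construct two laws $Q,Q'$ for the on/off pattern of the rivals. Choose distinct positive numbers $z_1,\dots,z_M$, and write

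$$
\prod_{r=1}^M(w^2-z_r^2)^{-(s+1)}=\sum_{z\in\{\pm z_r\}}\ \sum_{j=0}^s\frac{c_{z,j}}{(w-z)^{j+1}}.
$$

The left side is even, so $c_{-z,0}=-c_{z,0}$.

We can arrange that all these residues are nonzero. Indeed, $c_{z_r,0}$ is a rational function of the nodes. Multiply it by $\prod_{l\ne r}(-z_l^2)^{s+1}$ and send the other nodes to infinity. The limit is $(-1)^s\binom{2s}s(2z_r)^{-2s-1}\ne0$. No residue vanishes identically, so generic nodes work. Exactly $M$ residues are then positive. Let $c$ be their sum.

The functional

$$
f\mapsto\sum_{z,j}c_{z,j}f^{(j)}(z)/j!
$$

is the divided difference on $2M(s+1)=d+1$ nodes, counted with multiplicity. It annihilates polynomials of degree less than $d$ and maps $w^d$ to one.

Let $H_a=\mathrm{Ber}(a)^{\otimes N}$ and $a_0=1/(100K)$. Apply the functional to $w\mapsto H_{a_0+hw}$. As $h\downarrow0$, with all other parameters fixed,

$$
\sum_zc_{z,0}Q_z=h^d\left(\frac{H_{a_0}^{(d)}}{d!}+O(h)\right),
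\qquad Q_z:=\sum_{j=0}^s\frac{c_{z,j}}{c_{z,0}}\,h^j\,\frac{H_{a_0+hz}^{(j)}}{j!}. \tag{11}
$$

The derivatives are given by

$$
\frac{H_a^{(j)}}{j!}=\sum_{|D|=j}(\delta_1-\delta_0)^{\otimes D}\otimes\mathrm{Ber}(a)^{\otimes D^c}.
$$

Put $a=a_0+hz$. Then $Q_z$ is the uniform average, over sets $D$ with $|D|\le s$, of measures of the form $\xi_D\otimes\mathrm{Ber}(a)^{\otimes D^c}$. Each $\xi_D$ has mass one and differs from $\mathrm{Ber}(a)^{\otimes D}$ by $O(h)$. For small $h$, it is a probability law. Thus $Q_z$ is an exchangeable one-state law with at most $s$ dominant pairs.

Let $Q$ mix the $Q_z$ with positive residues, and let $Q'$ mix those with negative residues, using weights $|c_{z,0}|/c$. Each has $M$ states, and both tend to $H_{a_0}$. With $\epsilon=h^d/c$, equation (11) becomes

$$
Q-Q'=\epsilon\big(H_{a_0}^{(d)}/d!+O(h)\big). \tag{12}
$$

Marginals of $H_a$ on fewer than $d$ rivals are polynomials in $a$ of degree less than $d$. The corresponding marginals of $Q$ and $Q'$ are therefore exactly equal.

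Let $\phi$ and $\phi'$ be the probabilities that all rivals are off. By (12),

$$
|\phi-\phi'|=\epsilon\left(\binom Nd(1-a_0)^{N-d}+O(h)\right)>0. \tag{13}
$$

For part (c), replace $Q,Q'$ by $(Q+H_{1/2})/2$ and $(Q'+H_{1/2})/2$. This adds one common state and halves the differences in (12) and (13). The common state cancels in the difference, so the resulting pair still has order $d$.

**Hidden-state channels: the full law.** Turn on the remaining pairs independently of one another and of the rivals. Use probability $1/B$ for each good pair, $y=1/(2B)$ for $\mathsf v$, and $x$ for $\mathsf u$, where

$$
\frac x{1-x}=y\,\frac{\phi+\phi'}2.
$$

This defines $P$ and $P'$ in the required classes. Put $\kappa=(1-1/B)^{B-1}\ge1/e$, with $\kappa=1$ if $B=1$. Each good pair is optimal with probability at least $\kappa/B$. Moreover,

$$
p_{\mathsf v}(P)=\kappa(1-x)y\phi,\qquad p_{\mathsf v}(P')=\kappa(1-x)y\phi',
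$$

and $p_{\mathsf u}=\kappa x$ is the average of these two values.

For small $h$, we have $\phi,\phi'\ge0.45$ in both versions of the construction. The probabilities of the boundary pairs thus lie between $1/(25B)$ and $\kappa/(2B)$.

Each rival is optimal with probability at most $1/(50B)$. Without the common state, this follows because it is on with probability at most $2a_0$. With the common state, it follows from symmetry and $N\ge58B$.

The optimal sets therefore differ, and their common gap is

$$
\Delta=\kappa(1-x)y\,|\phi-\phi'|/2>0.
$$

If $B<d$, all marginals on $B$ pairs agree. This completes the proof of Theorem 3.

Now let $d\le B$, and let $C$ denote constants depending only on $B$. The gap is continuous in $h$ and tends to zero, so it takes every sufficiently small positive value. By (13), $\Delta\ge\epsilon K^d/C$.

A set with no rival has divergence zero. A set with a rival has loss at least $1/(50B)$. Consider a pattern with $j$ ones on the trained rivals. By (12), for small $h$, its two probabilities differ by at most $C\epsilon a_0^{\max\{j-d,0\}}$.

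Without the common state, each of these probabilities is at least $a_0^j/C$. Summing the chi-square terms gives

$$
\mathrm{KL}(P_S\|P'_S)\le C\epsilon^2a_0^{-d}\le C\Delta^2K^{-d}.
$$

With the common state, each probability is at least $2^{-B-1}$, so

$$
\mathrm{KL}(P_S\|P'_S)\le C\epsilon^2\le C\Delta^2K^{-2d}.
$$

These bounds establish (9) for parts (b) and (c) of Theorem 4. ∎
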